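# ON THE RADIUS OF STRONG UNIQUENESS IN LINEAR SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Under the strong Slater condition and local upper boundedness (LUB) at the unique solution, the Extended Nürnberger condition is known to characterize the linear semi-infinite programs whose solution stays strongly unique under small perturbations of all the data. We make this theorem quantitative in two ways. First, we give an exact formula, with no assumptions, for the distance to the loss of strong uniqueness. Second, we drop the Nürnberger condition. Let a problem in $n\ge2$ variables satisfy the strong Slater condition and be LUB at its unique solution. Then, for small $\delta$, there is a problem within distance $\delta$ whose solution stays strongly unique, and determined by the same $n$ constraints, under all perturbations of size $\delta^{\theta_n}$, up to a logarithmic factor. Here $\theta_n=\frac32-\frac1{2^n-2}$. This exponent is optimal for that conclusion in every dimension. For $n\le3$ it is also optimal for strong uniqueness alone.

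## 1. INTRODUCTION

Let $T$ be an infinite set, and consider the linear semi-infinite programming (LSIP) problem in $\mathbb R^n$

$$(1.1)\qquad P:\ \operatorname{Inf}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T.$$

We identify $P$ with $\pi=(a,b,c)$ and call its feasible set $F$. Put $p_t=(a_t,b_t)$, $s_t(x)=a_t'x-b_t$ and $f=-\inf_t s_t$. The problem satisfies the *strong Slater* (SS) condition if $f$ is negative at some point, called an SS point. It is *upper bounded* (UB) if $\{a_t:t\in T\}$ is bounded. An index $t$ is *$\gamma$-active* at $\bar x\in F$ if $s_t$ vanishes at some point at distance less than $\gamma$ from $\bar x$. If the vectors $a_t$ with $\gamma$-active index form a bounded set for some $\gamma>0$, then $\pi$ is *locally upper bounded* (LUB) at $\bar x$.

A point $\bar x\in F$ is a *strongly unique* solution if $c'(x-\bar x)\ge\varepsilon\|x-\bar x\|$ on $F$ for some $\varepsilon>0$. The problems with such a solution form the set $\Pi_{SU}$. Perturbations are measured by

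$$d(\pi_1,\pi)=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\|p_t^1-p_t\|\Big\}.$$

The interior of $\Pi_{SU}$ was studied by Nürnberger [14] for continuous problems and by Helbig and Todorov [11] for UB problems. The latter introduced the *implicit active constraints*

$$A(\bar x)=\{d:(d,d'\bar x)\in\operatorname{cl}\{p_t:t\in T\}\}.$$

Goberna, Lancho, Todorov and Vera de Serio [7, Theorem 3] proved the following: if $\pi$ is SS and LUB at its unique solution $\bar x$, then $\pi\in\operatorname{int}\Pi_{SU}$ if and only if the *Extended Nürnberger* (EN) condition holds. This condition says that $c$ lies in $\operatorname{cone}A(\bar x)$, but in no cone generated by fewer than $n$ elements of $A(\bar x)$. Further conditions for unbounded coefficients appear in [9], and a generic result for UB problems in [8].

These results are qualitative. They do not say how large a perturbation is tolerated when EN holds, or how much stability a small change of the data can provide when it fails. We study both questions through the *radius of strong uniqueness*

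$$\rho(\pi)=\inf\{d(\pi_1,\pi):\pi_1\notin\Pi_{SU}\}.$$

Theorem 1 computes $\rho(\pi)$ from the nominal data for every problem. The theorem of [7] decides whether this number is positive in the SS and LUB case.

For the second question we use a more demanding quantity. A set $B$ of $n$ indices is a *strict optimal basis* if $c\in\operatorname{int}\operatorname{cone}\{a_t:t\in B\}$ and the solution of $s_t(x)=0$, $t\in B$, is feasible. That point is then strongly unique. The *basis radius* $\rho_b(\pi)$ is the supremum of those $r$ for which one set $B$ is a strict optimal basis of all problems within distance $r$ of $\pi$, and is zero if there is no such $r$. Thus $\rho_b\le\rho$. Let $n\ge2$, and let $\pi$ be SS and LUB at its unique solution. Theorem 2 gives $\kappa>0$ and, for every small $\delta$, a problem $\pi_1$ with

$$(1.2)\qquad d(\pi_1,\pi)\le\delta,\qquad \rho(\pi_1)\ge\rho_b(\pi_1)\ge\frac{\kappa\,\delta^{\theta_n}}{\log^{5/2}(1/\delta)},\qquad\theta_n=\frac32-\frac1{2^n-2}.$$

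The exponents are $1,\frac43,\frac{10}7,\dots$ They are optimal for $\rho_b$ in all dimensions, and for $\rho$ when $n\le3$ (Theorem 3). For $n\ge4$ we prove only that the best exponent for $\rho$ lies between $\frac43$ and $\theta_n$. We do not know whether the logarithm is needed.

Distances to inconsistency and to unsolvability in LSIP were computed in [4] and [5], and two of the three terms in Theorem 1 are versions of them. For finite programs, the distance to a change of optimal basis underlies the condition number of [6]. The link between the Nürnberger condition and metric regularity is treated in [3]. Section 3 borrows two ideas from the analysis of the simplex method. Random right-hand sides and costs give large slacks and multipliers ([1], [2]), and lengths of edges can be traded against their number and angles ([13], [2]).

We write $\langle x\rangle=(1+\|x\|^2)^{1/2}$, $P_V$ for the orthogonal projection onto $V$, $D(X,x)$ for the cone of feasible directions of $X$ at $x$, and $X^0$ for the positive polar. A point $x\in F$ is optimal if and only if $c\in D(F,x)^0$, and strongly unique if and only if $c$ is interior to that cone. Objects attached to $\pi_1$ carry the index 1. The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line.

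Section 2 proves the formula for $\rho$. Section 3 finds stable bases in finite parametric programs. Section 4 contains the geometric argument that produces $\theta_n$. Section 5 proves (1.2) and its sharpness.

## 2. THE RADIUS OF STRONG UNIQUENESS

Since $|s_t^1(x)-s_t(x)|\le d(\pi_1,\pi)\langle x\rangle$, problems at finite distance share the set $\operatorname{dom}f$. For $x\in\operatorname{dom}f$ put $N(x)=D(\operatorname{dom}f,x)^0$. The next lemma is a variant of known formulas for subdifferentials of suprema [10].

**Lemma 1.** *Let $\pi$ be SS, $x\in F$ and $V=\operatorname{span}(\operatorname{dom}f-x)$. Let $\hat A$ be the set of limits of sequences $P_Va_{t_k}$ with $s_{t_k}(x)\to0$. Then $D(F,x)^0=\operatorname{cone}\hat A+N(x)$.*

Proof: The inclusion $\supset$ holds because $F\subset\operatorname{dom}f$ and $a_t'(y-x)\ge-s_t(x)$ for $y\in F$.

By convexity, there is an SS point $\hat x$ in the relative interior of $\operatorname{dom}f$. For some $\gamma>0$ we have $f\le-\gamma$ on the closed ball of radius $\gamma$ about $\hat x$ in $x+V$. Hence $s_t(\hat x)\ge\gamma+\gamma\|P_Va_t\|$. With $w_0=\hat x-x$, we get $d'w_0\ge\gamma+\gamma\|d\|$ on $\hat A$ and $v'w_0\ge\gamma\|v\|$ on $N(x)\cap V$.

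Suppose $\|P_Va_{t_k}\|\to\infty$ and $s_{t_k}(x)/\|P_Va_{t_k}\|\to0$. Then every cluster point of $P_Va_{t_k}/\|P_Va_{t_k}\|$ lies in $N(x)$, because $a_t'(y-x)\ge-f(y)-s_t(x)$. Consequently, the set $Z$ of normalized nonzero elements of $\hat A\cup(N(x)\cap V)$ is compact. As $z'w_0\ge\gamma$ on $Z$, its cone is closed.

Let $w\in V$ satisfy $z'w>0$ on $Z$. If $w\notin D(F,x)$, there are $\tau_k\downarrow0$ and $t_k$ with $s_{t_k}(x)+\tau_ka_{t_k}'w<0$. Whether $P_Va_{t_k}$ is bounded or not, a subsequence yields $z\in Z$ with $z'w\le0$, which is impossible. Adding small multiples of $w_0$, we conclude that $Z^0\cap V\subset\operatorname{cl}D(F,x)$. So $P_V$ maps $D(F,x)^0$ into $\operatorname{cone}Z$. Since $V^\perp\subset N(x)$, the proof is complete. $\square$

For $r>0$, $x\in\mathbb R^n$ and a unit vector $u$, let

$$G_r(x,u)=\{d\in u^\perp:\ \inf_t\|(d,d'x)-p_t\|<r\}.$$

Call $r$ *critical* if there are $x\in\operatorname{dom}f$ and a unit vector $u\in N(x)^0$ such that

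$$(2.1)\qquad f(x)<r\langle x\rangle,\qquad\operatorname{dist}\big(c,\ \operatorname{cone}G_r(x,u)+(N(x)\cap u^\perp)\big)<r.$$

When $N(x)=\{0_n\}$, this is an approximate failure of EN at an approximately feasible point. Define

$$\rho_1=\sup_x\frac{-f(x)}{\langle x\rangle},\qquad\rho_2=\inf_{\|u\|=1}\max\Big\{c'u,\ \sup_t(-a_t'u)\Big\},\qquad\rho_3=\inf\{r:r\text{ is critical}\}.$$

**Theorem 1.** *Every LSIP problem satisfies $\rho(\pi)=\max\{0,\min\{\rho_1,\rho_2,\rho_3\}\}$.*

Proof: Let $d(\pi_1,\pi)<r<\min_i\rho_i$. Then $\pi_1$ is SS, because $r<\rho_1$. Because $r<\rho_2$, no unit vector $u$ has $(c^1)'u\le0$ and $(a_t^1)'u\ge0$ for all $t$. So $\pi_1$ has a solution $x$, and $f(x)<r\langle x\rangle$.

Suppose $x$ is not strongly unique. Then $(c^1)'u=0$ for some unit vector $u\in\operatorname{cl}D(F_1,x)\subset N(x)^0$. Lemma 1, applied to $\pi_1$, gives $c^1=\sum\lambda_id_i+v$ with $\lambda_i>0$, $d_i\in\hat A_1$ and $v\in N(x)$. Each term is nonnegative on $u$, so each is orthogonal to $u$. Choose $t_i$ with $P_Va^1_{t_i}-d_i$ and $s^1_{t_i}(x)$ small enough. Then $d_i+P_{V^\perp}a^1_{t_i}\in G_r(x,u)$. Since $V^\perp\subset N(x)\cap u^\perp$, the vector $c^1$ belongs to the cone in (2.1). Thus $r$ is critical, a contradiction. This proves the inequality $\ge$.

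Now let $0<r<\rho(\pi)$. Every problem within distance $r$ is SS, since it stays consistent when all its right-hand sides are slightly raised. We show that $\rho_i\ge r$ for each $i$.

Let $h$ be the point of least norm in $H=\operatorname{cl}(\operatorname{conv}\{p_t\}+\mathbb R_+(0_n,-1))$. The system with coefficients $p_t-h$ is not SS, so $\|h\|>r$. Write $h/\|h\|=(w,-\mu)$. Then $\mu\ge0$ and $a_t'w-\mu b_t\ge r$ for all $t$. For $x_0\in F$ and $x=(\tau w+x_0)/(\tau\mu+1)$, we get $-f(x)/\langle x\rangle\ge\tau r/(\tau+\langle x_0\rangle)$. Letting $\tau\to\infty$ gives $\rho_1\ge r$.

If $\rho_2<r$, then for a suitable unit vector $u$ the data $(a_t+ru,\,b_t,\,c-ru)$ define an unsolvable problem. Hence $\rho_2\ge r$.

If $\rho_3<r$, then (2.1) holds for some $x$ and $u$. Take $c^1=\sum\lambda_id_i+v$ in the cone of (2.1), with $\|c^1-c\|<r$ and $\|(d_i,d_i'x)-p_{t_i}\|<r$. By convexity we may merge terms with the same index, so the $t_i$ are distinct. Replace $p_{t_i}$ by $(d_i,d_i'x)$, and every other $p_t$ by $p_t+r(x,-1)/\langle x\rangle$. The resulting problem $\pi_1$ is within distance $r$, and $x$ solves it.

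At $x$, the other constraints have slack at least $r\langle x\rangle-f(x)>0$. By convexity of their supremum function,

$$D(F_1,x)=\{w\in D(\operatorname{dom}f,x):d_i'w\ge0\text{ for all }i\}.$$

Let $\hat x$ be an SS point of $\pi_1$, so that $d_i'(\hat x-x)>0$. Take $u_k\in D(\operatorname{dom}f,x)$ tending to $u$. For each $\tau>0$, the vector $u_k+\tau(\hat x-x)$ eventually lies in $D(F_1,x)$. Hence $u\in\operatorname{cl}D(F_1,x)$. As $(c^1)'u=0$, we get $\pi_1\notin\Pi_{SU}$, a contradiction. $\square$

**Example 1.** Minimize $x_1+x_2$ subject to $kx_1\ge-1$ and $kx_2\ge-1$, $k=1,2,\dots$ This is Example 7 of [7], where both LUB and EN fail. Here $\operatorname{dom}f=\mathbb R^2_+$, $\rho_1\ge1$ and $\rho_2=1$. Suppose $r\le1$ is critical, with $c^1=\sum\lambda_id_i+v$ as above. Then $c^1$ has positive entries, $d_i'x<0$ and $v'x=0$. This forces $x=0_2$ and $c^1=v$, which cannot be orthogonal to a unit vector $u\in\mathbb R^2_+$. Therefore $\rho(\pi)=1$.

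## 3. PARAMETRIC LINEAR PROGRAMS

Let $I$ be a set of $N\ge2$ indices and let $d,p\le n$. For $t\in I$ take $a_t\in\mathbb R^d$, $g_t\in\mathbb R^p$ and $\beta_t^0\in\mathbb R$, with $\|a_t\|\le M$ and $\operatorname{cone}\{a_t\}=\mathbb R^d$. For a parameter $\xi=(\xi_0,(\xi_t)_{t\in I},\vartheta)\in\mathbb R^{1+N+p}$, consider

$$(3.1)\qquad\operatorname{Inf}\ c'w\quad\text{s.t.}\quad a_t'w+\beta_t(\xi)\ge0,\ t\in I,\qquad\beta_t(\xi)=\beta_t^0+\xi_0+\xi_t+g_t'\vartheta.$$

A *basis* is a set $B\subset I$ such that $(a_i)_{i\in B}$ is a basis of $\mathbb R^d$. If $(z_i)$ is the dual basis, the basic point is $w_B(\xi)=-\sum_{i\in B}\beta_i(\xi)z_i$ and the multipliers are $\lambda_i=c'z_i$. In Sections 3 and 4, constants depend only on $n$ and $M$.

**Proposition 1.** *Let $\omega\ge\delta>0$ and $\|c^0\|\le2$. Assume that, whenever $\|\xi\|_\infty\le2\delta$ and $\|c-c^0\|\le1$, problem (3.1) is solvable and all its solutions have norm at most $\omega$. Let $0<q\le\kappa\sqrt{\delta/\omega}/\log N$, with $\kappa$ small enough. Then there are $\xi$, $c$ and a basis $B$, with $\|\xi\|_\infty\le\delta/2$ and $\|c-c^0\|\le1/2$, such that:*

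*(i) $w_B(\tilde\xi)$ is feasible for the parameter $\tilde\xi$ whenever $\|\tilde\xi-\xi\|_\infty\le\delta q$;*

*(ii) $\lambda_i\ge q\|z_i\|$ for all $i\in B$;*

*(iii) $\sum\lambda_i+\|\sum\lambda_ig_i\|_1\le6\omega/\delta$.*

Proof: The case $d=0$ is trivial. The optimal value $\varphi(\xi,c)$ is convex and piecewise affine in $\xi$, and concave and piecewise affine in $c$. Under the stated bounds, $|\varphi|\le3\omega$. So, for $\|\xi\|_\infty\le\delta$, its subgradients in $\xi$ have $\ell_1$-norm at most $6\omega/\delta$. For an optimal basis, $-\sum\lambda_i\nabla\beta_i$ is such a subgradient. Thus (iii) follows from (i) and (ii).

*Step 1: random data.* Let $k$ be the least integer with $2^k\ge20(1+N+p)$, and put $\eta=\delta/k$. Give $\xi$ the density $h$ proportional to $\prod_j(1-|\xi_j|/\delta)_+^k$, the product running over all coordinates. The probability that $\|\xi\|_\infty>(1-\tau)\delta$ is at most $(1+N+p)\tau^{k+1}$. Hence

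$$\Pr(\|\xi\|_\infty>\delta/2)\le\tfrac1{40},\qquad\int\|\nabla h\|_\infty\le3/\eta.$$

Moreover, $\|\nabla\log h\|_\infty\le4/\eta$ where $\|\xi\|_\infty\le3\delta/4$. Independently, give $c$ the density $\chi$ proportional to $(1-\|c-c^0\|)_+^{k_0}$. Here $k_0=k_0(n)\ge1$ is so large that $\Pr(\|c-c^0\|>1/2)\le\frac1{40}$.

For $t\notin B$ let $s_t^B(\xi)=a_t'w_B(\xi)+\beta_t(\xi)$. Put $S_B=\{\xi:s_t^B(\xi)\ge0\text{ for all }t\notin B\}$ and $C_B=\operatorname{cone}\{a_i:i\in B\}$. For almost every $\xi$ no $s^B_t$ vanishes, and for almost every $c$ no multiplier of any basis vanishes. So the sets $S_B\times C_B$ partition the probability space, up to a null set.

For $E\subset I$, let $v_E$ be the direction that raises $\xi_0$ by one and lowers each $\xi_j$, $j\in E$, by one. It fixes the constraints in $E$ and relaxes the others at unit rate. Translation by $\kappa_1\eta v_B$ maps $S_B$ into the set where all $s_t^B\ge\kappa_1\eta$. Translation by $\kappa_1\sum_{i\in B}a_i$ maps $C_B$ into the set where all $\lambda_i\ge\kappa_1$. For a small constant $\kappa_1$, these translations lower the densities by at most two percent on $\|\xi\|_\infty\le\delta/2$ and on $\|c-c^0\|\le1/2$. Summing over $B$, we see that with probability at least $0.85$ the optimal basis satisfies

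$$(3.2)\qquad\|\xi\|_\infty\le\delta/2,\quad\|c-c^0\|\le1/2,\quad s_t^B\ge\kappa_1\eta\ \ (t\notin B),\quad\lambda_i\ge\kappa_1\ \ (i\in B).$$

*Step 2: failure of (ii).* Let $E$ range over the sets of $d-1$ indices with independent vectors. Let $\nu_E$ be the surface integral of $\chi$ over $\operatorname{cone}\{a_j:j\in E\}$. Let $\ell_E(\xi)$ be the length of the feasible edge on which $E$ is active, or zero if there is none. This length is the jump of $\nabla_c\varphi$ across that cone. The divergence theorem, applied on each $C_B$, gives

$$\sum_E\nu_E\,\ell_E(\xi)=\int(\nabla_c\varphi)'\nabla\chi\,dc\le C\omega$$

for almost every $\xi$ in the support of $h$.

The function $\tau\mapsto\ell_E(\xi+\tau v_E)$ is nondecreasing. For almost every $\xi$, its derivative at $0$ is

$$m_E(\xi)=\sum\big\{\|z_i\|:\ B=E\cup\{i\}\text{ is a basis and }\xi\in S_B\big\}.$$

Fatou's lemma and a change of variables give $\int m_Eh\le d\int\ell_E\|\nabla h\|_\infty$. Therefore $\sum_E\nu_E\int m_Eh\le C\omega/\eta$.

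Suppose (3.2) holds and (ii) fails. Let $i$ minimize $\lambda_i/\|z_i\|$, and put $E=B\setminus\{i\}$. Then $\|z_i\|>\kappa_1/q$. The orthogonal projection of $c$ onto $z_i^\perp$ is within $q$ of $c$. It lies in the cone of $E$, since this is the nearest facet of $C_B$. The set of such $c$ has probability at most $Cq\nu_E$. So the whole event has probability at most

$$Cq\cdot\frac q{\kappa_1}\sum_E\nu_E\int m_Eh\le\frac{Cq^2\omega}\eta.$$

*Step 3: failure of (i).* For $J=B\cup\{t\}$, the facet $\Gamma_J=S_B\cap\{s_t^B=0\}$ depends only on $J$. Let $\mu_J$ be the surface integral of $h$ over it, and consider only the sets $J$ with $\mu_J>0$. The linear relation among $(a_j)_{j\in J}$ then has coefficients of both signs, since otherwise (3.1) would be infeasible on one side of $\Gamma_J$. So $\{\lambda\in\mathbb R_+^J:\sum\lambda_ja_j=c\}$ is a bounded, possibly empty, segment.

Let $\ell_J(c)$ be the length of its image under $\lambda\mapsto\sum\lambda_j\nabla\beta_j$. This is the jump of $\nabla_\xi\varphi$ across $\Gamma_J$. As before, for almost every $c$ in the support of $\chi$,

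$$\sum_J\mu_J\,\ell_J(c)=-\int(\nabla_\xi\varphi)'\nabla h\,d\xi\le\frac{C\omega}{\delta\eta}.$$

Replacing $c$ by $c+\tau\sum_{j\in J}a_j$ amounts to replacing $\lambda_j\ge0$ by $\lambda_j\ge-\tau$. So $\ell_J$ is nondecreasing in this direction, and for almost every $c$ its derivative is

$$m_J(c)=\sum\big\{\|\nabla s_t^B\|:\ B=J\setminus\{t\}\text{ is a basis and }c\in C_B\big\}.$$

Fatou's lemma gives $\int m_J\chi\le C\int\ell_J\|\nabla\chi\|$. Hence $\sum_J\mu_J\int m_J\chi\le C\omega/(\delta\eta)$.

Suppose (3.2) holds and (i) fails. Each $\nabla s_t^B$ has at most $2n+2$ nonzero entries. So the nearest facet $\Gamma_J$ of $S_B$ is at Euclidean distance at most $C\delta q$ from $\xi$, and for this facet $\|\nabla s_t^B\|\ge\eta/(C\delta q)$. Projection onto it changes at most $2n+2$ coordinates, each by at most $C\delta q\le\eta/4$. Thus it changes $h$ by a bounded factor. The event has probability at most

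$$C\delta q\cdot\frac{\delta q}\eta\sum_J\mu_J\int m_J\chi\le\frac{Cq^2\omega\delta}{\eta^2}.$$

Since $k\le C\log N$, both failure probabilities are below $0.1$ when $\kappa$ is small. So some outcome satisfies (3.2), (i) and (ii). $\square$

## 4. GEOMETRY OF NEARLY FEASIBLE SETS

Let $1\le m\le n-1$ and $0<\delta\le1/2$. Consider affine functions $s_t$ on $\mathbb R^m$, $t\in I$, with gradients $a_t$. Assume $\|a_t\|\le M$, $s_t(0_m)\ge0$ and $|I|\le M\delta^{-n-1}$. Put

$$K_\mu=\{x:s_t(x)\ge-\mu,\ t\in I\},\quad L=\lceil\log_2(1/\delta)\rceil+2,\quad\Delta=16L\delta,\quad Q=\delta^{-1/(2^m-1)}.$$

We look for a stable basis in which short artificial vectors $\delta e_l$ may be used alongside the $a_t$. In Section 5 they will come from tilting nearly identical constraints.

**Proposition 2.** *Assume that $\|x\|\le1/2$ on $K_\Delta$, and let $r=\kappa\delta^{3/2}Q^{1/2}/L$ with $\kappa$ small enough. There are a point $x$, a set $B\subset I$, numbers $\lambda_i$ $(i\in B)$ and orthonormal vectors $e_1,\dots,e_j$ $(j\ge0)$ with the following properties. The vectors $a_i$ $(i\in B)$ and $\delta e_l$ form a basis of $\mathbb R^m$, with dual basis $(z_h)$, and:*

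*(a) $|s_i(x)|\le C\Delta$ for $i\in B$;*

*(b) $x+\sum_h\varepsilon_hz_h\in K_\Delta$ whenever all $|\varepsilon_h|\le r$;*

*(c) $\lambda_i\ge r\|z_i\|$ for $i\in B$, $\ \sum\lambda_i\le C$, and $\|\sum\lambda_ia_i\|\le C\delta$.*

Proof: Put $\alpha_i=Q^{1-2^i}$, so that $\alpha_0=1$, $\alpha_{i+1}=\alpha_i^2/Q$ and $\alpha_m=\delta$. A list $\omega_1\ge\dots\ge\omega_{m-1}$ is *split* as follows. Set $\omega_m=0$, take the first $i\ge0$ with $\omega_{i+1}\le\alpha_{i+1}$, and put $\alpha=\alpha_i$, $\omega=\alpha_{i+1}$. The first $i$ numbers, called *long*, exceed $\alpha$. The others are at most $\omega$. Also,

$$(4.1)\qquad\delta\le\omega\le\min\{\alpha,\alpha_1\},\qquad\alpha\sqrt{\delta/\omega}=\sqrt{\delta Q}.$$

We use John's theorem [12]: a convex body in $\mathbb R^m$ lies between $o+\mathcal E$ and $o+m\mathcal E$, for some point $o$ and some ellipsoid $\mathcal E$ centered at the origin.

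*Step 1: tubes.* Let $\mathbb R^m=\mathbb Ru\oplus Y\oplus W$, where $u$ may be zero and $Y$ is orthogonal to $u$ and $W$. Let $(e_l)$ be an orthonormal basis of $Y$, and let $\mu\le8L\delta$ and $H\ge1$. Suppose that every point

$$x_0=o+\tau u+y,\qquad|\tau|\le1/4,\quad y\in Y,\quad\|y\|\le\alpha/4,$$

lies in $K_\mu$, and that $K_{\mu+8\delta}\cap(x_0+W)$ has diameter at most $H\omega$. Consider the constraints

$$s_t(x_0+w)+\mu+4\delta+\xi_0+\xi_t\ge0,\quad w\in W,\qquad\text{where }\tau=\frac{\vartheta_0}{8\delta},\quad y=\frac\alpha{8m\delta}\sum_l\vartheta_le_l.$$

Proposition 1 applies to them, with $H\omega$ in place of $\omega$, any $c^0\in W$ of norm at most 2, and $q=\kappa\sqrt{\delta/(H\omega)}/L$. It yields a cost $c$, a basis $B$, a point $x$ satisfying (a), and multipliers $\hat\lambda_i\ge q\|z_i\|$, where $z_i\in W$. By (iii), the vector $g=\sum\hat\lambda_ia_i$ satisfies

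$$(4.2)\qquad P_Wg=c,\quad|g'u|\le48H\omega,\quad\|P_Yg\|\le48mH,\quad\sum\hat\lambda_i\le6H/\delta.$$

Write $\tilde\tau,\tilde y$ for the coordinates of a point $\tilde x$, and $\tau,y$ for those of $x$. By (i),

$$(4.3)\qquad\tilde x\in K_{\mu+8\delta}\quad\text{if}\quad|\tilde\tau-\tau|\le\frac q8,\quad\|\tilde y-y\|\le\frac{\alpha q}{8m},\quad|a_i'(\tilde x-x)|\le\delta q\ \ (i\in B).$$

Suppose that $u=0_m$ and that $H$ is a constant. Then (4.1)–(4.3) give (b) and (c), with $\lambda_i=\delta\hat\lambda_i$ and $r$ a small multiple of $\delta\alpha q$.

*Step 2: two long axes.* Take the John ellipsoid of $K=K_{8L\delta}$, and suppose its second largest semiaxis exceeds $\alpha_1$. Split the list of all semiaxes except the largest. Let $Y$ be spanned by the largest axis and the long ones, and put $W=Y^\perp$. Since $0_m\in K_0$, we have $K_{8L\delta+8\delta}\subset2K$. So Step 1 applies with $u=0_m$ and $H=4m$, and we are done.

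From now on, $K$ lies within $m\alpha_1$ of a line, with unit direction $e$. Let $x_\mu$ minimize $e'x$ over $K_\mu$. The function $\mu\mapsto e'x_\mu$ is convex and nonincreasing. So the numbers

$$\ell_i=e'x_{8i\delta}-e'x_{8(i+1)\delta},\qquad0\le i\le L-2,$$

form a nonincreasing sequence in $[0,1]$. Put $C_2=400m$ and $C_1=16m^2(C_2+1)$.

*Step 3: the case $\ell_{L-2}\le C_1\alpha_1$.* Let $\mu=8(L-2)\delta$ and $\|c-2e\|\le1$. Suppose $x$ minimizes $c'x$ over a set between $K_\mu$ and $K_{\mu+8\delta}$. Then $c'(x-x_\mu)\le0$, so $-C_1\alpha_1\le e'(x-x_\mu)\le2m\alpha_1$. Hence $\|x-x_\mu\|\le C\alpha_1$. Apply Proposition 1 to the constraints $s_t(x_\mu+w)+\mu+4\delta+\xi_0+\xi_t\ge0$, with $c^0=2e$ and $\omega=C\alpha_1=C/Q$. After multiplying the multipliers by $\delta$, we obtain (a)–(c) with $j=0$.

*Step 4: the case $\ell_{L-2}>C_1\alpha_1$.* Since $\alpha_1\ge\delta\ge2^{2-L}$, some $i\ge1$ has $\ell_i\ge\ell_{i-1}/2$. Put $\ell=\ell_i>C_1\alpha_1$ and $\mu=8i\delta$. Linear programming duality gives $\nu_t\ge0$, at most $m$ of them nonzero and these active at $x_\mu$, with

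$$\sum_t\nu_t(s_t(x)+\mu)=e'(x-x_\mu)\quad\text{for all }x.$$

Let $\nu=\sum\nu_t$. Evaluation at $x_{\mu-8\delta}$ gives $8\delta\nu\le2\ell$. Evaluation at $x_{\mu+8\delta}$ gives an index, denoted $*$, with $\nu_*(s_*(x_{\mu+8\delta})+\mu)\le-\ell/m$. Therefore

$$\nu_*\ge\frac\nu{2m},\qquad s_*(x_{\mu+8\delta})+\mu\le-\frac{4\delta}m.$$

Consider the convex body $K^-=K_{\mu+8\delta}\cap\{e'x\le e'x_\mu\}$. The identity shows that $|s_*+\mu|\le16m\delta$ on it. So the width of $a_*'x$ on $K^-$ lies between $\kappa\delta$ and $C\delta$. The width of $e'x$ is $\ell$.

Let $o$ and $\mathcal E$ be given by John's theorem for $K^-$. Split the $m-1$ semiaxes of $\mathcal E\cap a_*^\perp$. Let $Y$ be spanned by the long axes and $W$ by the others. Let $u_0$ and $u$ maximize $a_*'x$ over $\mathcal E$ and over $\mathcal E\cap Y^\perp$, respectively. Then

$$(4.4)\qquad\kappa\alpha\delta\le a_*'u\le C\delta,\qquad\|u\|\le Ca_*'u/\delta+\omega.$$

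Indeed, $a_*'u_0$ is of order $\delta$, and $\frac\alpha2(u_0-P_Yu_0)\in\mathcal E\cap Y^\perp$. This gives the first statement. For the second, write $u=(a_*'u/a_*'u_0)u_0+v$ with $v\in\mathcal E\cap a_*^\perp$, and project onto $Y^\perp$.

The set $K_{\mu+16\delta}\cap\{e'x\le e'x_\mu\}$ is contained in $x_\mu+2(K^--x_\mu)$. So differences of its points lie in $4m\mathcal E$. Its sections parallel to $W$ have diameter at most $4m\omega$, and those parallel to $Y^\perp$ at most $4m(\|u\|+\omega)$.

The points $x_0$ of Step 1 lie in $o+\frac12\mathcal E$, hence at distance at least $\ell/(4m)$ from the hyperplane $e'x=e'x_\mu$. By convexity, a section through $x_0$ of diameter less than $\ell/(4m)$ is the whole corresponding section of $K_{\mu+16\delta}$. By the choice of $C_1$, this covers all diameters up to $4m(C_2+1)\omega$.

If $\|u\|\le C_2\omega$, apply Step 1 at level $\mu+8\delta$, with $0_m$ in place of $u$ and $Y^\perp$ in place of $W$. This finishes that case.

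If $\|u\|>C_2\omega$, apply Step 1 at level $\mu+8\delta$ with $u$, $Y$, $W$, $H=4m$ and $c^0=2P_Wu/\|u\|$. Choose $\hat\lambda_*$ so that $g+\hat\lambda_*a_*$ and $2u/\|u\|$ have the same component along $a_*$. Since $Y$, $W$ and $\mathbb Ra_*$ decompose $\mathbb R^m$ orthogonally,

$$g+\hat\lambda_*a_*=2u/\|u\|+(c-c^0)+P_Yg.$$

By (4.2), this vector has norm at most $C$, and $|g'u|\le\|u\|/2$. Multiplying by $u$ gives

$$\|u\|/2\le\hat\lambda_*\,a_*'u\le4\|u\|.$$

Add $*$ to $B$ and put $\lambda_i=\delta\hat\lambda_i$. Property (a) holds for $*$, because $s_*$ is constant on $x_0+W$. By (4.4), $\lambda_*\le C$. If $|a_*'(\tilde x-x)|\le r$, then $|\tilde\tau-\tau|\le Cr/(\alpha\delta)$. So (4.3) gives (b) when $r$ is a small multiple of $\delta\alpha q$.

The old vectors $z_i\in W$ remain members of the dual basis. Finally, $x$ and $x+rz_*$ have the same coordinate $y$, and each lies within $4m\omega$ of its point $x_0$. Hence

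$$r\|z_*\|\le\frac{r\|u\|}{a_*'u}+8m\omega\le\frac{C\delta\|u\|}{a_*'u}\le C\lambda_*.$$

Reducing $r$ by a constant factor gives (c). $\square$

## 5. APPLICATIONS TO STABILITY

We first turn margins like those of Proposition 2 into a bound on the basis radius.

**Lemma 2.** *Let $(a_i)_{i\in B}$ be a basis of $\mathbb R^n$ with dual basis $(z_i)$, and let $s_i(x)=0$ for $i\in B$. Let $r>0$, $H\ge1$ and $c=\sum\lambda_ia_i$, with $\lambda_i\ge r\|z_i\|$ and $\sum\lambda_i\le H$. Suppose that each point of $Z=\{x+\sum\varepsilon_iz_i:|\varepsilon_i|\le r\}$ has norm at most 1 and satisfies $s_t\ge r$ for all $t\notin B$. Then $\rho_b(\pi)\ge r/(5H)$.*

Proof: Let $d(\pi_1,\pi)\le r/(5H)$. The map $y\mapsto x+\sum(s_i(y)-s_i^1(y))z_i$ sends $Z$ into itself. At a fixed point, the perturbed constraints in $B$ are active and all the others hold. Likewise, the map

$$\mu\mapsto\Big(\lambda_i+z_i'\big(c^1-c+\textstyle\sum_j\mu_j(a_j-a_j^1)\big)\Big)_{i\in B}$$

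sends $\prod[\lambda_i/2,3\lambda_i/2]$ into itself. A fixed point gives $c^1=\sum\mu_ia_i^1$ with all $\mu_i>0$. This holds for every $c^1$ in a ball, so the $a_i^1$ are independent. $\square$

Call $d\in A(\bar x)$ *repeated* if every neighborhood of $(d,d'\bar x)$ contains $p_t$ for infinitely many indices $t$. We recall [7, Proposition 3]: if $\pi$ is SS and LUB at $\bar x$, then $0_n\notin\operatorname{conv}A(\bar x)$ and $D(F,\bar x)^0=\operatorname{cone}A(\bar x)$. In this situation $A(\bar x)$ is closed and, by LUB, bounded.

**Lemma 3.** *Let $\pi$ be SS and LUB at its unique solution $\bar x$, and suppose $\bar x$ is not strongly unique. Then $c=\sum_{i=1}^k\mu_id_i$, where $1\le k<n$, all $\mu_i>0$, the $d_i\in A(\bar x)$ are independent, and $d_1$ is repeated.*

Proof: Write $A=A(\bar x)$. Let $G$ be the face of $\operatorname{cone}A$ with $c$ in its relative interior, so that $\dim G<n$.

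Suppose that no element of $A\cap G$ is repeated. These elements are then isolated in $A$, so $A\setminus G$ is compact. Its convex hull misses $\operatorname{span}G$, because $G$ is a face. Hence some $u\ne0_n$ is orthogonal to $G$ and positive on $A\setminus G$.

Since $c'u=0$ and $\bar x$ is unique, there are $\tau_l\downarrow0$ and $t_l$ with $s_{t_l}(\bar x+\tau_lu)<0$. By LUB, a subsequence of $p_{t_l}$ tends to $(d,d'\bar x)$, with $d\in A$ and $d'u\le0$. So $d\in G$. As $d$ is not repeated, this subsequence is eventually equal to its limit. Then $s_{t_l}(\bar x+\tau_lu)=0$, a contradiction.

Take a repeated $d_1\in A\cap G$. Since $c$ is relatively interior to $G$, it is a nonnegative combination of finitely many elements of $A\cap G$ in which $d_1$ has positive weight. The weights of the nonnegative representations of $c$ by these elements form a polytope, because $0_n\notin\operatorname{conv}A$. A vertex maximizing the weight of $d_1$ gives the required representation. $\square$

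**Theorem 2.** *Let $n\ge2$, and let $\pi$ be SS and LUB at its unique optimal solution. There are $\kappa,\delta_0>0$, depending on $\pi$, such that for each $\delta\in\,]0,\delta_0]$ some problem $\pi_1$ satisfies (1.2).*

Proof: A translation of the variables changes distances by a bounded factor, so we assume $\bar x=0_n$. Fix $\gamma\le1/2$ such that the $\gamma$-active $p_t$ are bounded. The other constraints hold wherever $\|x\|<\gamma$.

Suppose first that $\bar x$ is strongly unique. Then $c\in\operatorname{cone}\{d_1,\dots,d_n\}$ for some independent $d_i\in A(\bar x)$. Replace $n$ constraints, each within $\delta$ of one $(d_i,0)$, by $d_i'x\ge0$. Lower every other $b_t$ by $\delta$, and add $\delta\sum d_i$ to $c$. The new problem is within $C\delta$ of $\pi$, and Lemma 2 gives $\rho_b\ge\kappa\delta$. This suffices, since $\theta_n\ge1$.

Otherwise, take the representation of Lemma 3. Put $\Phi=\{d_1,\dots,d_k\}^\perp$ and $m=n-k$. For small $\delta$, reserve $n$ distinct indices: one with $p_t$ within $\delta$ of each $(d_i,0)$, and $m$ more within $\delta$ of $(d_1,0)$. Let $I$ index a $\delta$-net of the remaining $\gamma$-active coefficient vectors, with $|I|\le C\delta^{-n-1}$. Define $K_\mu\subset\Phi$ as in Section 4, from the restrictions of $s_t$, $t\in I$.

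Every $x\in K_\Delta$ with $\|x\|<\gamma$ satisfies $s_t(x)\ge-C\Delta$ for all $t\in T$. Limits of such points as $\delta\to0$ are feasible and have $c'x=0$, so they equal $0_n$. As $K_\Delta$ is convex and contains $0_n$, it shrinks to $\{0_n\}$.

Thus Proposition 2 applies in $\Phi$ for small $\delta$, and gives $x$, $B$, $\lambda_i$, $e_l$ and $r$. Define $\pi_1$ as follows:

- the first $k$ reserved indices receive the vectors $d_i$, and $j$ further ones receive $d_1+\delta e_l$;
- the indices in $B$ keep their vectors;
- these $n$ constraints receive the right-hand sides that make them active at $x$;
- every other $b_t$ is lowered by $C_3\Delta$, with $C_3$ a large constant;
- $c^1=c+\varepsilon\big(\sum_{i\in B}\lambda_iP_\Phi a_i+\delta\sum_le_l\big)$, with $\varepsilon$ a small constant.

By (a) and (c), $d(\pi_1,\pi)\le C\Delta$. Moreover,

$$c^1=\sum_{i\le k}\tilde\mu_id_i+\varepsilon\sum_l(d_1+\delta e_l)+\varepsilon\sum_{i\in B}\lambda_ia_i,\qquad|\tilde\mu_i-\mu_i|\le C\varepsilon\le\mu_i/2.$$

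The $n$ chosen vectors form a basis of $\mathbb R^n$. Its dual basis consists of the $z_h\in\Phi$ and of $k$ further vectors. Each of the latter is a fixed vector of $\Phi^\perp$ plus a combination of the $z_h$ with bounded coefficients. By (b), $r\|z_h\|\le1$. Together with (c), this shows that each multiplier of $c^1$ is at least $\kappa r$ times the norm of its dual vector.

The set $Z$ of Lemma 2, formed with $\kappa r$, lies within $Cr$ of $K_\Delta$. So the other constraints have slack at least $r$ on $Z$ when $C_3$ is large. Lemma 2 and $m\le n-1$ give

$$\rho_b(\pi_1)\ge\kappa\,\delta^{\frac32-\frac1{2(2^m-1)}}/L\ge\kappa\,\delta^{\theta_n}/L.$$

Finally, replace $\delta$ by a small multiple of $\delta/\log(1/\delta)$, and use $1+\theta_n<5/2$. $\square$

For $n=2$ the exponent $\theta_2=1$ is optimal, because $\rho(\pi_1)\le d(\pi_1,\pi)$ when $\pi\notin\Pi_{SU}$. An instance is the minimization of $x_2$ subject to $x_2\ge2tx_1-t^2$, $|t|\le1$. The next result treats the other dimensions.

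**Theorem 3.** *Let $n\ge3$, and let $\psi(\delta)\to\infty$ as $\delta\to0$. For each statement below, there are an SS and UB problem $\pi$ with a unique optimal solution, and a sequence $\delta_k\to0$, such that the statement holds whenever $d(\pi_1,\pi)\le\delta_k$:*

*(i) $\rho_b(\pi_1)\le\psi(\delta_k)\,\delta_k^{\theta_n}$;*

*(ii) $\rho(\pi_1)\le\psi(\delta_k)\,\delta_k^{4/3}$.*

Proof: (i) Put $m=n-1$ and $x=(y,x_n)$. Given $\delta$, define $Q$ and $\alpha_i$ as in Section 4, and let $q=\sqrt{\delta Q}=\alpha_{m-1}$. Then $\delta q=\delta^{\theta_n}$. Write $y_{[2]}=(y_1,y_2)$ and $y_{[i]}=y_i$ for $i\ge3$. Define

$$g_2(y)=\|y_{[2]}\|-\alpha_1,\qquad g_i(y)=|y_i|+\frac{\|y_{[i-1]}\|^2}{2Q}-\alpha_{i-1}\quad(3\le i\le m).$$

On the unit ball, these are the suprema of the following families of affine functions:

$$v'y_{[2]}-\alpha_1\quad(\|v\|=1),\qquad\pm y_i+\frac{2v'y_{[i-1]}-\|v\|^2}{2Q}-\alpha_{i-1}\quad(\|v\|\le1).$$

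Let $\pi$ minimize $x_n$ subject to $x_n\ge0$ and $x_n\ge S_k\phi(y)$. Here $k=1,2,\dots$, and $\phi$ runs over the above affine functions for $\delta=\delta_k$. We take $S_1=1$ and $S_{k+1}=\delta_k/3$, and choose each $\delta_k$ sufficiently small after $\delta_1,\dots,\delta_{k-1}$. The problem is UB, $(0_m,1)$ is an SS point, and $0_n$ is the only solution.

Fix $k$, and write $\delta=\delta_k$ and $S=S_k$. Constants and $o(1)$ terms below may depend on $\delta_1,\dots,\delta_{k-1}$, but not on later choices. The constraints of stage $k$ are called *walls*. The constraint $x_n\ge0$ and those of later stages are called *floors*. Their coefficients are within $\delta$ of $(c,0)$.

Let $x$ solve a problem within $2\delta$ of $\pi$. Since $(0_m,3\delta)$ is feasible for it, $|x_n|\le C\delta\langle x\rangle$. The walls give $\|y_{[i]}\|\le\alpha_{i-1}+C\delta\langle x\rangle$. Hence

$$(5.1)\qquad\|x\|\le C\alpha_1,\qquad|x_n|\le C\delta,\qquad g_i(y)\le C\delta\ \text{ for all }i.$$

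In particular, the constraints of earlier stages have slack bounded away from zero.

Consider a wall of family $i$ whose slack at $x$ is at most $C\delta$. For $i\ge3$ we get $\|v-y_{[i-1]}\|\le Cq$. Also $|y_i|\ge\alpha_{i-1}/3$, so the sign in $\phi$ is that of $y_i$. For $i=2$, the point $y_{[2]}$ is confined to a cap determined by $v$, of diameter $C\sqrt{\delta\alpha_1}\le Cq$, and $\|v-\nabla g_2(y)\|\le C\sqrt{\delta/\alpha_1}=Cq$. In both cases

$$(5.2)\qquad\|\nabla\phi-\nabla g_i(y)\|\le Cq.$$

These gradients are within $o(1)$ of members of an orthonormal system: the radial vector in the $y_{[2]}$-plane for $i=2$, and a signed $i$-th coordinate vector for $i\ge3$. Suppose a nonnegative combination of perturbed floors and of such walls is within $2\delta$ of $c$. Its last coordinate bounds the total weight. Its first $m$ coordinates then show that

$$(5.3)\qquad\text{the total weight of the walls is at most }C\delta.$$

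Now let $d(\pi_1,\pi)\le\delta$ and $0<r<\min\{\delta,\rho_b(\pi_1)\}$. Let $B$ be a corresponding basis, with vertex $x$, dual basis $(z_t)$ and multipliers $\lambda_t$. Perturbing the cost shows that $\lambda_t\ge r\|z_t\|$. If $B$ contains two walls of one family, (5.2) gives $\|z_t\|\ge1/(Cq)$ for each of them. Then (5.3) gives $r\le C\delta q$.

Otherwise $B$ has at most $m-1$ walls, so it contains a floor $t_0$. Let $w$ be a unit vector orthogonal to $a^1_{t_0}$ and to the perturbed walls in $B$. Then $|(a_t^1)'w|\le4\delta$ for all $t\in B$. So, with $\tau=r/(4\delta)$, both points $x\pm\tau w$ solve problems within $r$ of $\pi_1$, with the same walls active. Both satisfy (5.1).

If $B$ has no walls, choose $w$ close to the $m$-th coordinate vector. The bound $|y_m|\le q+C\delta$ gives $\tau\le Cq$.

If $B$ has walls, let $i$ be the first family that occurs. For $i\ge4$, the $(i-1)$-th coordinate vector is orthogonal to those members of the orthonormal system that occur. For $i\le3$, the same holds for some unit vector in the $y_{[2]}$-plane. We can choose $w$ within $o(1)$ of that vector. The wall of family $i$ confines the corresponding coordinates of $x\pm\tau w$ to a set of diameter $Cq$. Again $\tau\le Cq$.

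Thus $\rho_b(\pi_1)\le C\delta^{\theta_n}$, and we choose $\delta_k$ so small that $C\le\psi(\delta_k)$.

(ii) Use the same construction with the single function $g(y)=\|y\|-q$, where $q=\alpha_1=\delta^{1/3}$. Statements (5.1)–(5.3) hold with the same proofs.

Given $\pi_1$, choose a floor $t_0$ whose right-hand side is within $\delta q$ of the supremum over all floors. On the region (5.1), each floor satisfies $s_t^1\ge s^1_{t_0}-C\delta q$. Lower the right-hand sides of the other floors by $2C\delta q$, and call the result $\pi_2$. These floors have uniformly positive slack at any solution $x$ of $\pi_2$. So every element of $A_2(x)$ is either $a^1_{t_0}$ or a limit of walls. By (5.2), the latter are within $Cq$ of a single vector.

Since $n\ge3$, some unit vector $u$ is orthogonal to that vector and to $a^1_{t_0}$. By (5.3), every $\tilde c\in\operatorname{cone}A_2(x)=D(F_2,x)^0$ with $\|\tilde c-c\|\le2\delta$ satisfies $|\tilde c'u|\le C\delta q$. So $c^1$ is within $C\delta q$ of the boundary of this cone. For a cost on that boundary, $x$ is optimal but not strongly unique. Hence $\rho(\pi_1)\le C\delta^{4/3}$, and we choose $\delta_k$ as before. $\square$

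Our last example shows that uniqueness cannot be replaced by boundedness of the optimal set in Theorem 2.

**Example 2.** Let $n\ge3$, and minimize $x_n$ subject to $x_n\ge0$ and $x_n\ge v'y-1$ for all unit vectors $v\in\mathbb R^{n-1}$. This problem is SS and UB, and its optimal set is compact. There is only one floor. After a perturbation of small size $\delta$, the implicit active walls at a solution are within $C\sqrt\delta$ of a single vector, and (5.3) holds. The last paragraph of the preceding proof gives $\rho(\pi_1)\le C\delta^{3/2}$. Since $\theta_n<3/2$, (1.2) fails.
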